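# Extracting all sufficiently robust elite pairwise constraints for metric k-medoids

Claude

*Autonomous unpublished manuscript*

**Keywords:** Elite pairwise constraints; Clustering; Perturbation resilience; Partial optimality

## Abstract

A must-link or cannot-link constraint is elite if every optimal partition satisfies it. Jiang, Ren, Xuan and Wu showed that obtaining all elite constraints of k-medoids is NP-hard, and proposed a heuristic with no guarantee on which ones it finds. We call a constraint γ-elite if it stays elite whenever each instance-to-medoid distance is multiplied by its own factor between 1 and γ. The perturbed distances need not be symmetric or metric.

For metric data, under the sum of distances or of squared distances, we give a deterministic polynomial time algorithm that outputs only elite constraints and outputs all γ-elite ones, for an absolute constant γ. Nothing is assumed about k, the dimension, or the stability of the rest of the data. For every constraint it omits, the algorithm returns a perturbation and an optimal partition for it that violates the constraint. More generally, any set of expert constraints on m instances can, in time $n^{O(m)}$, be either refuted or realized by an optimal partition of an $O(m^4)$-perturbation. Our constant is very large (just below $10^{17}$), so the result is qualitative. Unless P = NP, no constant below 2 is possible, and no constant at all is possible without the triangle inequality.

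## 1. Introduction

Semi-supervised clustering is often guided by must-links and cannot-links, which require two instances to share a cluster or to be separated [2]. Constraints supplied by experts may be wrong or inconsistent. Jiang et al. [1] therefore introduced elite must-links (EML) and elite cannot-links (ECL), which hold in every optimal partition. They proved that obtaining all of them is NP-hard, and proposed Limit Crossing to obtain some of them. Their work leaves two questions. Which elite constraints can be extracted with a guarantee? And can the constraints supplied by an expert be verified?

Elite constraints differ in quality. Take three instances on a line and $k=2$. If they lie at $0,1,2.01$, the first two form an EML, but a two percent error in one distance destroys it. If they lie at $0,1,100$, the same EML survives every distortion by a factor below 99. Following the stability notion of Bilu and Linial [5], we call a constraint *γ-elite* if it survives all distortions by factors up to γ.

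In a large data set, even a very robust constraint is not obviously recognizable. Whether two instances deserve separate medoids depends on what a medoid is worth elsewhere, and the rest of the data may be an arbitrary hard instance. We show that this obstacle costs only a constant factor in robustness. Our algorithms apply to metric data with medoids chosen among the instances, under the sum of distances or of squared distances.

First, we compute in polynomial time sets $EM'$ and $EC'$ with

$$EM_\gamma(X)\subseteq EM'\subseteq EM(X),\qquad EC_\gamma(X)\subseteq EC'\subseteq EC(X),$$

where γ is an absolute constant (Theorem 3). The sets on the right contain the elite constraints, and those on the left the γ-elite ones. Perturbations act on ordered pairs and need not be metrics. To our knowledge, this is the first method for these problems that is never wrong about a pair and finds every pair of constant robustness.

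Second, we verify expert knowledge. Given constraints on $m$ instances, we either prove that no optimal partition satisfies them all, or construct an $O(m^4)$-perturbation with an optimal partition that does (Theorem 2). This takes time $n^{O(m)}$.

Third, we show what cannot be done. Unless P = NP, the constant γ must be at least 2, and the triangle inequality is necessary (Theorem 1). The relaxation behind Limit Crossing misses γ-elite constraints for every γ (Proposition 2).

We have not optimized the constant, and its present value has no practical meaning. What matters here is that it does not depend on $n$, $k$ or the data.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 contains the negative results. Section 5 presents the method, Section 6 proves its guarantees, and Section 7 concludes.

## 2. Related work

Climer and Zhang [4] introduced limit crossing for the traveling salesman problem, and Jiang et al. [1] adapted it to clustering. It compares a global lower bound with a global upper bound. Its answers are correct, but a gap between the bounds anywhere in the data can hide a constraint.

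Awasthi et al. [6] and Angelidakis et al. [7] solved center-based clustering exactly when the whole optimal partition is resilient to perturbations, with factors 3 and 2, respectively. For k-center, Chekuri and Gupta [8] gave an algorithm that either finds the optimum or reports that the data set is not resilient. These results give no guarantee for a robust pair in an unstable data set.

Cohen-Addad and Schwiegelshohn [9], Balcan and White [10], and Makarychev and Makarychev [11] are closest to our work. They showed that local search for k-median yields a partition that is optimal for some $(3+\epsilon)$-perturbation. Such a partition contains every locally resilient cluster [10] and satisfies every $(3+\epsilon)$-elite constraint. However, it does not reveal which of its clusters or pairs are correct. Identifying them is the problem studied here.

Partial optimality, going back to Nemhauser and Trotter [12], fixes parts of an optimum through sufficient conditions. Lange et al. [13] gave such conditions for multicut. Cao and Xu [14] found sets kept together by every optimum of constrained correlation clustering. Lang et al. [15] related partial optimality in Potts models to stable blocks, and tested block stability with an integer program.

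Our proofs use several known tools. Putting a price on a medoid is the Lagrangian view of Jain and Vazirani [16]. Our radii are a variant of those of Mettu and Plaxton [17], whose sum was used to estimate facility location cost in [18]. The greedy selection by increasing radius comes from weighted k-center [19], and Lemma 8 follows the pattern of a dual certificate for k-median (see [20]). The new part is a counting argument that keeps the number of medoids exactly $k$ while respecting prescribed links.

## 3. Notations

A data set $X$ has $n$ instances and a rational metric $d$, with distinct instances at positive distance. We fix $p\in\{1,2\}$ and $2\le k<n$. We write $B(x,r)=\{v\in X:d(x,v)\le r\}$ and $d(x,S)=\min_{u\in S}d(x,u)$.

A *γ-perturbation* is a function $D$ on ordered pairs with $d(x,u)\le D(x,u)\le\gamma d(x,u)$. As in [10], no other condition is imposed. Thus every objective coefficient of the usual integer program is perturbed separately.

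A *solution* $(S,\sigma)$ consists of a set $S\subseteq X$ of $k$ medoids and a map $\sigma:X\to S$ fixing each medoid. Its clusters $\sigma^{-1}(z)$ form a k-partition, and its cost under $D$ is $\sum_xD(x,\sigma(x))^p$. A k-partition is *optimal for $D$* if it comes from a solution of minimum cost. Such a solution assigns every instance to a nearest medoid. "Optimal" alone refers to $d$, and we write $J(S)=\sum_x d(x,S)^p$.

A pair belongs to $EM_\gamma(X)$ if it shares a cluster in every optimal k-partition of every γ-perturbation. It belongs to $EC_\gamma(X)$ if it is separated in all of them. For $\gamma=1$ these are the sets $EM(X)$ and $EC(X)$ of [1].

A *pattern* is a partition of a set $Y\subseteq X$ into nonempty classes $P_1,\dots,P_q$. A k-partition *follows* the pattern if two instances of $Y$ share a cluster exactly when they share a class.

## 4. Intractability of robust elite constraints

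**Theorem 1.** *Fix $1\le\gamma<2$. Unless P = NP, no polynomial time algorithm always returns a set between $EM_\gamma(X)$ and $EM(X)$. If $d$ may violate the triangle inequality, the same holds for every fixed $\gamma\ge1$.*

**Proof.** Let $\ell>\gamma$ be an integer, with $\ell=2$ for the first claim. We reduce from Set Cover [21]: given $f$ sets whose union is $U$, decide whether $t\le f$ of them cover $U$.

Create an instance for each set and $W$ copies of each element. A copy is at distance 1 from the sets containing its element, and all other distances among these instances are $\ell$. Put $k=t+2$. Add instances $a,b$ at distance $\tau=f\ell^2+k+1$ from each other and $n\ell\tau+1$ from the rest. For $\ell=2$ this is a metric.

Case 1: a cover exists. Opening $a$, $b$ and the cover costs at most $W|U|+f\ell^2$. A solution joining $a$ and $b$ costs at least $W|U|-k+\tau$, which is larger. Hence $\{a,b\}\notin EM(X)$.

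Case 2: no cover exists. Take an optimal solution for a γ-perturbation. Its cost is at most $n(\ell\tau)^p$, so it makes no assignment between $\{a,b\}$ and the rest. If it separates $a$ and $b$, both are medoids, and the other $t$ medoids leave an element uncovered. Replacing $b$ by a set containing that element saves at least $(W-t)(\ell^p-\gamma^p)$ and costs at most $(\ell\tau)^p$. For a polynomially large $W$ this is an improvement, a contradiction. Hence $\{a,b\}\in EM_\gamma(X)$.

The returned set therefore decides Set Cover. □

The next statement is the known hardness of feasibility [3] in our setting.

**Proposition 1.** *If the number of constrained instances is unbounded, it is NP-hard to distinguish constraints satisfied by an optimal k-partition from constraints satisfied by no k-partition.*

**Proof.** When all distances are 1, every k-partition is optimal. Cannot-links then encode graph coloring. □

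Finally, consider Limit Crossing for $p=1$. The standard linear program minimizes $\sum d(x,u)v_{xu}$ subject to $\sum_uv_{xu}=1$, $0\le v_{xu}\le y_u\le1$ and $\sum_uy_u=k$. The usual Lagrangian bound for separating $a$ from $b$ is at most the value of this program with $y_a=y_b=1$. Limit Crossing needs that bound to exceed the cost of some k-partition.

**Proposition 2.** *For every rational $\gamma\ge1$ there is a metric data set with $\{a,b\}\in EM_\gamma(X)$ for which the above value is below the optimal cost.*

**Proof.** Take six 4-cycles with unit edges and a pair $a,b$ at distance $1/(2\gamma)$. Place these seven parts so far apart that no optimum of a γ-perturbation assigns between them. Let $k=10$.

If $a$ and $b$ are both medoids, replacing $b$ by a non-medoid on a cycle saves at least 1 and costs at most $1/2$. Hence the pair is γ-elite. A cycle with one medoid costs 4, and each of the three spare medoids saves at most 2, so the optimal cost is at least 18. Setting $y_u=1/3$ on all 24 cycle vertices gives fractional cost 16. □

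## 5. Token Counting method

### 5.1. Motivation

Every optimal solution has a *price* λ: removing a medoid costs at least λ, and adding one saves less than $2\lambda$. We try all candidates for λ. For each of them, we group the instances into *tokens*, each of which can support a medoid after a perturbation.

We then compare counts with $k$. There must be enough tokens to support $k$ medoids, and $k$ medoids must be enough to come near every token. Unlike errors in cost bounds, the constant-factor losses in these tests do not add up over the data set.

Fix $m\ge2$ and consider patterns with $|Y|\le m$. We use the constants

$$R=2m+2,\quad \delta=\frac1{100R},\quad \varepsilon=\frac{\delta}{100},\quad \eta=\frac{\varepsilon}{10},\quad \theta=\frac{\delta}{10},\quad \mu=\frac{\theta}{R},$$

$$K=\frac{100}{\delta},\qquad L=13K,\qquad \gamma_m=\frac{5L}{\mu\eta}=6.5\cdot10^{13}R^4 .$$

### 5.2. Radii and tokens

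Given $\lambda>0$, define the *radius* and *weight* of an instance by

$$\rho(x)=\min\{r>0:\ r^p|B(x,r)|\ge\lambda\},\qquad w(x)=\rho(x)^p/\lambda .$$

The weight of a set is the sum of the weights of its instances.

**Lemma 1.** *We have $|\rho(x)-\rho(y)|\le d(x,y)$ and $w(B(x,\rho(x)/3))\le2$.*

**Proof.** The first claim follows from $B(x,\rho(x))\subseteq B(y,\rho(x)+d(x,y))$. For $r<\rho(x)$ we have $|B(x,r)|<\lambda/r^p$. Letting $r$ increase to $\rho(x)$ gives $|B(x,\rho(x)/3)|\le\lambda/\rho(x)^p$. Each instance in this ball has radius at most $4\rho(x)/3$, and $(4/3)^p<2$. □

In particular, if $d(x,y)\le\rho(x)/200$, then $\rho(x)$ and $\rho(y)$ are within a factor 1.01. We use this without further mention.

Table 1 builds the tokens. Each token has a distinguished instance, its *head*.

**Table 1.** Build-Tokens algorithm.

> **Build-Tokens** (data set $X$, price λ)
>
> 1. Call $x$ *dense* if $w(B(x,\varepsilon\rho(x)))\ge\mu$. Choose a maximal set $H$ of dense instances with $d(s,s')>10\varepsilon\max\{\rho(s),\rho(s')\}$ for distinct $s,s'\in H$.
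> 2. Attach each instance of $\bigcup_{s\in H}B(s,11\varepsilon\rho(s))$ to one $s$ whose ball contains it, attaching $s$ to itself. The instances attached to $s$ form a *dense token* with head $s$.
> 3. Call the remaining instances *sparse*. Choose a maximal set $N$ of them with $d(t,t')>(\varepsilon/2)\max\{\rho(t),\rho(t')\}$ for distinct $t,t'\in N$. Put each sparse instance in the *cell* of a nearest $t\in N$.
> 4. For $u\in X$ and $r=2^j$ with $j\in\mathbb Z$, let $\mathrm{pool}(u,r)$ consist of the unused cells of those $t$ with $r\le\rho(t)<2r$ and $d(u,t)\le10r$.
> 5. While some pool has weight at least θ, take cells from it until their weight first reaches θ. Their union is a *sparse token*, whose head is any of its instances in $N$. Mark these cells used.

Instances in cells that remain unused are *leftover*. At the end, every pool has weight less than θ.

Table 2 associates several sets with each token. The *medoid* of a sparse token is its head. The medoid of a dense token is an instance $z$ of its site that minimizes $\sum_{x\in\text{core}}d(x,z)^p$.

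**Table 2.** Sets associated with a token.

| | Dense token, head $s$ | Sparse token, head $t$ |
|---|---|---|
| body | $B(s,\varepsilon\rho(s))$ | the token itself |
| site | $B(s,2\varepsilon\rho(s))$ | $\{t\}$ |
| core | $B(s,4\varepsilon\rho(s))$ | empty |
| guard | $B(s,5\varepsilon\rho(s))$ | $B(t,\varepsilon\rho(t)/4)$ |

If $x$ is outside the core of a dense token and $u,v$ are in its site, then $d(u,v)\le4\varepsilon\rho(s)<2d(x,u)$. Hence

$$d(x,v)\le3d(x,u).\tag{1}$$

**Lemma 2.**

*(a) No sparse instance is dense. The cell of $t$ lies in $B(t,\varepsilon\rho(t))$. A sparse token has weight in $[\theta,\theta+\mu)$, and a dense token has weight at most 2.*

*(b) If $x$ lies in a token with head $t$, or in its body, then $\rho(t)/3\le\rho(x)\le3\rho(t)$ and $d(x,t)\le22\min\{\rho(x),\rho(t)\}$.*

*(c) For every $x\in X$ there is a head $t$ with $d(x,t)\le45\rho(x)$ and $\rho(t)\le6\rho(x)$.*

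**Proof.** (a) By maximality of $H$, a dense $x$ has some $s\in H$ with $d(x,s)\le10\varepsilon(\rho(s)+d(x,s))$. So $x$ is attached in Step 2. Likewise, a sparse $x$ is within $0.6\varepsilon\rho(x)$ of $N$, which gives the claim on cells. Since $t\in N$ is not dense, its cell has weight less than μ. This bounds the weight of a sparse token, and Lemma 1 bounds that of a dense token.

(b) The dense case is immediate. For a token taken from $\mathrm{pool}(u,r)$, we have $r\le\rho(t)<2r$, $(1-\varepsilon)r\le\rho(x)\le2(1+\varepsilon)r$ and $d(x,t)\le21r$.

(c) Let $x^*$ minimize $2\rho(v)+d(x,v)$ over $v\in X$, and put $\rho^*=\rho(x^*)$. Then $2\rho^*+d(x,x^*)\le2\rho(x)$. By minimality and Lemma 1, every instance of $B(x^*,\rho^*)$ has radius in $[\rho^*/2,2\rho^*]$. This ball therefore has weight at least $1/4$.

An unused cell meeting the ball belongs to $\mathrm{pool}(x^*,r)$ for some $r\in(\rho^*/6,3\rho^*]$. There are at most five such powers of two, and $5\theta<1/4$. So the ball meets a token, say with head $t$. By (b), $\rho(t)\le6\rho^*\le6\rho(x)$ and $d(x,t)\le d(x,x^*)+45\rho^*\le45\rho(x)$. □

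The *shadow* of an instance $u$ is $\mathrm{Sh}(u)=\{x:d(x,u)<\eta\rho(x)\}$. It contains $u$.

**Lemma 3.**

*(a) Guards are pairwise disjoint, and so are bodies. A body does not meet the guard of another token.*

*(b) If $x$ is outside the guard of a token and $u$ is in its site, then $d(x,u)\ge\eta\rho(x)$.*

*(c) A shadow has weight at most 2. If it contains a sparse instance, its weight is less than μ. If it meets the body of a dense token, it lies in that token's site.*

**Proof.** (a) Guards of the same kind are disjoint by the choice of $H$ and $N$. For a dense head $s$ and a sparse head $t$, we have $d(s,t)>11\varepsilon\rho(s)$. Their guard radii sum to at most $5\varepsilon\rho(s)+\varepsilon(\rho(s)+d(s,t))/4<d(s,t)$.

A dense body lies in its own guard, and sparse instances avoid all dense guards. If $x$ is in the cell of $t$ and $t'\in N\setminus\{t\}$, then $d(x,t')\ge d(t,t')/2>\varepsilon\rho(t')/4$. Since cells are disjoint, the remaining claims follow.

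(b) Let $t$ be the head. For both kinds of token, $d(x,t)>\varepsilon\rho(t)/4$, so $\rho(x)\le5d(x,t)/\varepsilon$. Also $d(x,u)\ge\frac35d(x,t)$. Hence $d(x,u)\ge\frac3{25}\varepsilon\rho(x)\ge\eta\rho(x)$.

(c) We have $\mathrm{Sh}(u)\subseteq B(x,3\eta\rho(x))$ for every $x\in\mathrm{Sh}(u)$, and $3\eta=0.3\varepsilon$. The three claims follow from Lemma 1, from the fact that a sparse $x$ is not dense, and from Table 2, respectively. □

### 5.3. Token Counting algorithm

The algorithm in Table 3 tries to give each class $P_i$ a medoid $z_i$. A class either sits on a dense token, or takes an arbitrary instance as its medoid and receives two tokens to support it. Each of the other $k-q$ medoids gets one token.

**Table 3.** Token Counting algorithm.

> **Token-Counting** (data set $X$, $k$, pattern $P_1,\dots,P_q$)
>
> For each price $\lambda=2^jd(x,y)^p$ with $x\ne y$ and integer $0\le j\le\log_2n$, build the tokens and try every choice in Step 1. Discard a choice as soon as a requirement fails.
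>
> 1. For each $P_i$, choose either a dense token (its *seat*), whose medoid becomes $z_i$, or an arbitrary instance $z_i$ (a *free* medoid). Seats must be distinct, and so must free medoids. Let $F$ be the set of free medoids.
> 2. Require that the guard of the seat of $P_i$, if it has one, avoids $(Y\setminus P_i)\cup F$. For all $i$ and $y\in P_i$, require $d(y,z_i)\le K\rho(y)$, and $d(y,z_i)\le Kd(y,f)$ for all $f\in F$.
> 3. Call a token *blocked* if its guard meets $Y\cup F$. By bipartite matching, give each free $z_i$ two *gifts*. These are unblocked non-seat tokens whose heads $t$ satisfy $d(t,z_i)\le K\rho(t)$, and no token is given twice. Require that this is possible.
> 4. Call a token *available* if it is not blocked, a seat or a gift. Require at least $k-q$ available tokens.
> 5. Scan the available tokens by nondecreasing radius of the head $t$. Select a token if $d(t,z_i)>K\rho(t)$ for all $i$, and $d(t,t')>8\rho(t)$ for all previously selected heads $t'$. Require that at most $k-q$ are selected.
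> 6. Select further available tokens until there are exactly $k-q$. Return the resulting *plan*.
>
> If all prices and choices fail, reject.

There are $O(n^2\log n)$ prices and at most $(2n)^q$ choices for each. If $r_i$ is the $i$th smallest distance from $x$, counting $x$ itself, then $\rho(x)^p=\min_i\max\{r_i^p,\lambda/i\}$. All tests can thus be made exactly on $p$th powers. At most $n$ scales $r$ have nonempty pools. The algorithm uses $n^{q+O(1)}$ operations on rational numbers of polynomial length.

## 6. Analysis

### 6.1. From an optimal partition to a plan

Fix an optimal solution with medoid set $O$, and let $C(c)$ be the cluster of $c\in O$. Write $O-c$ for $O\setminus\{c\}$. Let $g=\max_u\,[J(O)-J(O\cup\{u\})]$ and $\Delta=\max_xd(x,O)>0$. Since $\Delta^p\le g\le n\Delta^p$, the algorithm tries a price with $\lambda\le g<2\lambda$. We use this price throughout the subsection.

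For $x\in C(c)$, define the margin and relative margin

$$e(x)=d(x,O-c)-d(x,c),\qquad h(x)=\frac{\min\{e(x),\,3\rho(c)\}}{\rho(x)} .$$

Note that $0\le e(x)\le d(c,O-c)$. The *value* of a set is the sum of $h(x)w(x)$ over its instances.

**Lemma 4.** *For $x\in C(c)$ we have $d(x,c)\le4\rho(x)$, $\rho(c)\le5\rho(x)$ and $h(x)\le15$. Every cluster has value at least $1/23$.*

**Proof.** If $d(x,O)>4\rho(x)$, opening $x$ saves more than $(3^p-1)\rho(x)^p$ for each instance of $B(x,\rho(x))$. The total exceeds $2\lambda$, contrary to $g<2\lambda$. This proves the first inequality, and the next two follow by Lemma 1.

Let $u$ attain $g$. By optimality, and then by comparing instance by instance,

$$g\le J((O-c)\cup\{u\})-J(O\cup\{u\})\le J(O-c)-J(O).$$

Therefore

$$\sum_{x\in C(c)}\big(d(x,O-c)^p-d(x,c)^p\big)\ge\lambda.\tag{2}$$

Case 1: $d(c,O-c)\le3\rho(c)$. Then $h(x)=e(x)/\rho(x)$ on $C(c)$, and $2d(x,c)+e(x)\le23\rho(x)$. Each term of (2) is at most $23e(x)\rho(x)^{p-1}=23\lambda h(x)w(x)$, so the value is at least $1/23$.

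Case 2: $d(c,O-c)>3\rho(c)$. Every $x\in B(c,\rho(c))$ lies in $C(c)$ and has $e(x)>\rho(c)$. Hence $\lambda h(x)w(x)\ge\rho(c)\rho(x)^{p-1}\ge\rho(c)^p/5$. The ball has at least $\lambda/\rho(c)^p$ instances, so the value is at least $1/5$. □

The next lemma is the key step. A token either lies well inside one cluster or has very little value in total.

**Lemma 5.** *Tokens can be allocated to the medoids in $O$, no token twice, so that each $c\in O$ receives one of the following:*

*(I) one dense token whose guard lies in $C(c)$ and whose medoid $z$ satisfies*

$$d(z,c)\le\frac{15}{\delta}\rho(c)\quad\text{and}\quad d(z,c)\le\frac5\delta\, d(c,O-c);\tag{3}$$

*(II) $R$ tokens, each of which meets $C(c)$.*

**Proof.** Call a dense token *firm* if it contains an instance $x$ with $h(x)>\delta$. Let $s$ be its head and let $x\in C(c)$. Every $v\in B(s,11\varepsilon\rho(s))$ satisfies $d(v,x)\le23\varepsilon\rho(x)<e(x)/2$, so $c$ is the unique nearest medoid of $v$. Thus the token and its guard lie in $C(c)$.

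The medoid $z$ of this token has $d(z,c)\le5\rho(x)$. Since $\delta\rho(x)<\min\{3\rho(c),d(c,O-c)\}$, we obtain (3). Give each medoid whose cluster contains a firm token one such token.

A token that is not firm has value at most $2\delta$. For a dense token this follows from Lemma 2(a). A sparse token has value at most $15(\theta+\mu)\le1.75\delta$.

Next we bound the value of the leftover instances in a cluster $C(c)$. Let $x\in C(c)$ lie in the unused cell of $t$, and let $r$ be the power of two with $r\le\rho(t)<2r$. Then $d(t,c)\le5\rho(t)<10r$, so the cell belongs to $\mathrm{pool}(c,r)$. Moreover, $r\ge\rho(c)/11$ and $h(x)\le4\rho(c)/r$. Summing over powers of two, the leftover value is at most

$$\sum_{r\ge\rho(c)/11}\frac{4\rho(c)}{r}\,\theta\le88\theta .$$

By Lemma 4, a cluster containing no firm token gets value at least $1/23-88\theta\ge1/50=2R\delta$ from tokens that are not firm. Clusters are disjoint, so any $j$ such clusters together meet at least $Rj$ of these tokens. Hall's theorem, applied to $R$ copies of each such cluster, gives (II). □

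**Lemma 6.** *If an optimal k-partition follows the pattern, Token Counting returns a plan.*

**Proof.** Take $O$ from that partition, and let $c_i$ be the medoid of the cluster containing $P_i$. If $c_i$ has type (I) in Lemma 5, use its token as the seat of $P_i$. Otherwise let $z_i=c_i$ be free. In both cases $z_i$ and $c_i$ satisfy (3). We check the requirements.

*Step 2.* The guard of the seat of $P_i$ lies in $C(c_i)$, which avoids $(Y\setminus P_i)\cup F$. For $y\in P_i$, Lemma 4 and (3) give

$$d(y,z_i)\le(4+75/\delta)\rho(y)\le K\rho(y).$$

If $f=c_j\in F$ with $j\ne i$, then $d(y,c_i)\le d(y,f)$ and $d(c_i,O-c_i)\le2d(y,f)$. By (3), $d(y,z_i)\le(1+10/\delta)d(y,f)\le Kd(y,f)$. The case $j=i$ is trivial.

*Step 3.* Guards are disjoint, so at most $2m=R-2$ tokens are blocked. Each medoid of type (II) thus has two unblocked tokens. If a token with head $t$ meets $C(c_i)$ at $x$, then $d(t,c_i)\le22\rho(t)+4\rho(x)\le34\rho(t)$. Hence the matching exists.

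*Step 4.* Each of the other $k-q$ medoids also has an unblocked token. For type (I), this holds because its cluster avoids $Y\cup F$. So at least $2|F|+k-q$ tokens are neither blocked nor seats. Whichever gifts are chosen, at least $k-q$ tokens remain available.

*Step 5.* The balls $B(t,4\rho(t))$ around selected heads are disjoint, and each contains a medoid of $O$ by Lemma 4. If one contained $c_i$, then $\rho(c_i)\le5\rho(t)$ and (3) would give $d(t,z_i)\le K\rho(t)$, contrary to the selection rule. Hence at most $k-q$ tokens are selected. □

### 6.2. From a plan to a perturbation

Now take any returned plan. Its price need not be related to an optimal solution. Write $\gamma=\gamma_m$.

Call the seats and the selected tokens *hosts*. Let $S$ consist of $F$ and the medoids of the hosts. The *site* of $z\in S$ is the site of its host, or $\{z\}$ if $z$ is free. The guards of the hosts are disjoint and avoid $F$. Therefore these sites are disjoint and $|S|=k$.

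The *trimmed body* of a dense token is its body, which has weight at least μ. For a sparse token, it is the body with $Y$ and all shadows $\mathrm{Sh}(f)$, $f\in F$, removed. A sparse instance has weight less than μ, as does a shadow containing one. So a sparse trimmed body has weight at least $\theta-2m\mu=2\mu$.

Define $\sigma:X\to S$ by four rules.

1. The class $P_i$ goes to $z_i$.
2. The core and trimmed body of a host go to its medoid.
3. The trimmed body of a gift goes to the free medoid that received it.
4. Every other instance goes to a nearest member of $S$.

The rules are consistent by Lemma 3(a), the trimming, and Steps 2–4 of Table 3. Call an instance *anchored* if Rule 2 or 3 applies to it.

**Lemma 7.** *Let $x\in X$, and let $u$ lie in the site of a medoid other than $\sigma(x)$. Then:*

*(a) $d(x,\sigma(x))\le L\rho(x)$;*

*(b) if $x$ is anchored, then $d(x,u)\ge\eta\rho(x)$;*

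*(c) $d(x,\sigma(x))\le\gamma d(x,u)$.*

**Proof.** (a) Every head $t$ has $d(t,S)\le2K\rho(t)$. This is immediate for hosts, gifts and tokens blocked by $F$. For a token blocked by $y\in P_i$, use $d(y,z_i)\le K\rho(y)$. For an available token that was not selected, use the rule of Step 5.

Lemma 2(c) now gives $d(x,S)\le(45+12K)\rho(x)\le L\rho(x)$, which settles Rule 4. Rule 1 gives distance at most $K\rho(x)$. An instance in a core is within $\rho(x)$ of every instance of the corresponding site. For the other anchored instances, Lemma 2(b) and Step 3 give distance at most $(22+3K)\rho(x)$.

(b) If $u$ is in the site of a host, apply Lemma 3(a) and (b). Otherwise $u\in F$. If $x$ is in a sparse trimmed body, then $x\notin\mathrm{Sh}(u)$. If not, $x$ lies in the core of a dense host or gift with head $s$, while $u$ is outside its guard. Then $d(x,u)>\varepsilon\rho(s)\ge\eta\rho(x)$.

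(c) For anchored $x$, combine (a) and (b) with $\gamma\ge L/\eta$. For $x\in Y$ and $u\in F$, use Step 2. For $x\in Y$ and $u$ in the site of a host, $x$ is outside that host's guard, so use (a) and Lemma 3(b). Under Rule 4, $x$ lies outside the cores of all hosts and goes to a nearest medoid. The claim is then clear for a one-point site, and follows from (1) for a dense site. □

If $z\in S$ had $\sigma(z)\ne z$, then (c) with $x=u=z$ would give $d(z,\sigma(z))=0$. So $(S,\sigma)$ is a solution, and by Rule 1 it follows the pattern.

**Lemma 8.** *Let $D(x,u)=d(x,u)$ if $u=\sigma(x)$, and $D(x,u)=\gamma d(x,u)$ otherwise. Then $(S,\sigma)$ is optimal for $D$.*

**Proof.** Put $\Lambda=4L^p\lambda$. Spread a bonus Λ over the trimmed body of each host, and a bonus $\Lambda/2$ over that of each gift, in proportion to $w$. Each cluster receives exactly Λ. The bonus of $x$ is at most $\Lambda w(x)/\mu$, and at most $\Lambda w(x)/(2\mu)$ if $x$ is sparse.

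Let $S'$ be any set of $k$ medoids. Call a cluster of σ *hit* if $S'$ meets the site of its medoid, and *missed* otherwise. For each hit cluster, choose a *representative* from $S'$ in that site, taking the medoid itself when possible. Let $I$ be the rest of $S'$. Then $I\cap S=\emptyset$, and exactly $|I|$ clusters are missed.

Let $\beta(x)$ be the bonus of $x$ if its cluster is missed, and 0 otherwise. Define

$$\alpha(x)=\begin{cases}d(x,o)^p,&\text{if $x$ is in the core of a host whose cluster has representative $o$},\\ d(x,\sigma(x))^p+\beta(x),&\text{otherwise.}\end{cases}$$

In the first case $d(x,o)\le\rho(x)$. So Lemma 7(a) gives, for every $x$,

$$\alpha(x)\le(L\rho(x))^p+\beta(x)\le\frac{5(L\rho(x))^p}{\mu}\le(\gamma\eta\rho(x))^p.\tag{4}$$

The medoid of a dense token serves its core at least as cheaply as any other instance of its site. Each missed cluster adds Λ. Hence

$$\sum_x\alpha(x)\ge\sum_xd(x,\sigma(x))^p+|I|\Lambda.\tag{5}$$

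*Claim 1: $\alpha(x)\le D(x,o)^p$ for every $x$ and every representative $o$.*

Suppose $o$ represents the cluster of $x$, so that $\beta(x)=0$. The claim is clear if $x$ is in the core of that cluster's host or if $o=\sigma(x)$. Otherwise the host is dense and the claim follows from (1).

Suppose $o$ represents another cluster. If $x$ is anchored, use (4) and Lemma 7(b). If not, then $\alpha(x)=d(x,\sigma(x))^p$, and Lemma 7(c) applies.

*Claim 2: $\sum_x\max\{0,\alpha(x)-D(x,u)^p\}\le\Lambda$ for every $u\in I$.*

Since $u\notin S$, we have $D(x,u)=\gamma d(x,u)$. By (4), only instances of $\mathrm{Sh}(u)$ contribute. By (4) and Lemma 3(c), the sum is at most

$$2L^p\lambda+\beta(\mathrm{Sh}(u))=\Lambda/2+\beta(\mathrm{Sh}(u)).$$

It remains to show that $\beta(\mathrm{Sh}(u))\le\Lambda/2$.

Case 1: the shadow meets the body of a dense token. Then it lies in that token's site and meets no other body. If the token is a host, its cluster is hit because $u$ is in the site, so β vanishes on the shadow. Otherwise the token carries a total bonus of at most $\Lambda/2$.

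Case 2: the shadow meets no dense body. Then all its instances with a positive bonus are sparse. If there is one, the shadow has weight less than μ. Hence $\beta(\mathrm{Sh}(u))\le\mu\cdot\Lambda/(2\mu)=\Lambda/2$. This proves Claim 2.

By Claim 1, every $x$ satisfies

$$\min_{u\in S'}D(x,u)^p\ge\alpha(x)-\sum_{u\in I}\max\{0,\alpha(x)-D(x,u)^p\}.$$

Sum over $x$ and apply Claim 2 and (5). The cost of $S'$ under $D$ is at least $\sum_xd(x,\sigma(x))^p$, which is the cost of $(S,\sigma)$ under $D$. □

### 6.3. Verification and extraction

**Theorem 2.** *Let $X$ be a metric data set, $p\in\{1,2\}$ and $m\ge2$. Given must-links and cannot-links involving at most $m$ instances, a deterministic algorithm using $n^{O(m)}$ operations on rationals of polynomial length does one of the following:*

*(i) it correctly reports that no optimal k-partition satisfies all the constraints;*

*(ii) it returns a $\gamma_m$-perturbation $D$, where $\gamma_m=6.5\cdot10^{13}(2m+2)^4$, and a k-partition that is optimal for $D$ and satisfies all the constraints.*

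**Proof.** Run Token Counting on every pattern on the constrained instances that satisfies the constraints. There are at most $n^m$ such patterns. If all are rejected, (i) holds by Lemma 6. Otherwise, Section 6.2 turns the returned plan into the objects in (ii). □

**Theorem 3.** *Let $p\in\{1,2\}$ and $\gamma=\gamma_2<10^{17}$. Given any metric data set $X$ and any $k$, a deterministic polynomial time algorithm returns sets with*

$$EM_\gamma(X)\subseteq EM'\subseteq EM(X),\qquad EC_\gamma(X)\subseteq EC'\subseteq EC(X).$$

*For each must-link outside $EM'$ and each cannot-link outside $EC'$, it also returns a γ-perturbation and an optimal k-partition for it that violates the constraint.*

**Proof.** For each pair, apply Theorem 2 to the cannot-link on that pair. In case (i), the pair is an EML, and we add it to $EM'$. In case (ii), the returned partition shows that it is not in $EM_\gamma(X)$. Applying Theorem 2 to the must-link gives $EC'$ in the same way. □

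**Corollary 4.** *Suppose $C$ is a cluster of every optimal k-partition of every $\gamma_2$-perturbation of a metric data set. Then the output of Theorem 3 identifies $C$ and certifies that it is a cluster of every optimal k-partition.*

**Proof.** All pairs inside $C$ are in $EM'$, and all pairs between $C$ and its complement are in $EC'$. So $C$ is a connected component of the graph $(X,EM')$ that is joined to every other instance by $EC'$. Any such component is a cluster of every optimal k-partition. □

## 7. Conclusions

For metric k-medoids with distances or squared distances, all elite constraints whose robustness exceeds an absolute constant can be extracted in polynomial time, and no incorrect constraint is ever reported. The rest of the data may be arbitrarily unstable. The same method either refutes expert constraints on a bounded number of instances or realizes them after a bounded perturbation.

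Two questions remain. First, assuming P ≠ NP, the best constant in Theorem 3 lies between 2 and $10^{17}$, and a much smaller upper bound would be needed for practical use. Second, our perturbations need not be symmetric or metric. Restricting them to metrics, as in [7], can only enlarge the class of robust constraints, and we do not know whether that class can also be extracted.

## References

[1] H. Jiang, Z. Ren, J. Xuan, X. Wu, Extracting elite pairwise constraints for clustering, Neurocomputing 99 (2013) 124–133.

[2] K. Wagstaff, C. Cardie, S. Rogers, S. Schroedl, Constrained K-means clustering with background knowledge, in: ICML, 2001.

[3] I. Davidson, S.S. Ravi, Clustering with constraints: feasibility issues and the k-means algorithm, in: SDM, 2005.

[4] S. Climer, W. Zhang, Searching for backbones and fat: a limit-crossing approach with applications, in: AAAI, 2002.

[5] Y. Bilu, N. Linial, Are stable instances easy?, Combin. Probab. Comput. 21 (2012).

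[6] P. Awasthi, A. Blum, O. Sheffet, Center-based clustering under perturbation stability, Inform. Process. Lett. 112 (2012).

[7] H. Angelidakis, K. Makarychev, Y. Makarychev, Algorithms for stable and perturbation-resilient problems, in: STOC, 2017.

[8] C. Chekuri, S. Gupta, Perturbation resilient clustering for k-center and related problems via LP relaxations, in: APPROX/RANDOM, 2018.

[9] V. Cohen-Addad, C. Schwiegelshohn, On the local structure of stable clustering instances, in: FOCS, 2017.

[10] M.-F. Balcan, C. White, Clustering under local stability: bridging the gap between worst-case and beyond worst-case analysis, arXiv:1705.07157, 2017.

[11] K. Makarychev, Y. Makarychev, Certified algorithms: worst-case analysis and beyond, in: ITCS, 2020.

[12] G.L. Nemhauser, L.E. Trotter, Vertex packings: structural properties and algorithms, Math. Program. 8 (1975) 232–248.

[13] J.-H. Lange, B. Andres, P. Swoboda, Combinatorial persistency criteria for multicut and max-cut, arXiv:1812.01426, 2018.

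[14] Y. Cao, Y. Xu, Optimal approximation for constrained correlation clustering via repulsion, arXiv:2611.04784, 2026.

[15] H. Lang, D. Sontag, A. Vijayaraghavan, Block stability for MAP inference, in: AISTATS, 2019.

[16] K. Jain, V.V. Vazirani, Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation, J. ACM 48 (2001).

[17] R.R. Mettu, C.G. Plaxton, The online median problem, SIAM J. Comput. 32 (2003).

[18] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler, Facility location in sublinear time, in: ICALP, 2005.

[19] J. Plesník, A heuristic for the p-center problem in graphs, Discrete Appl. Math. 17 (1987).

[20] P. Awasthi, A.S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward, Relax, no need to round: integrality of clustering formulations, in: ITCS, 2015.

[21] M.R. Garey, D.S. Johnson, Computers and Intractability, W.H. Freeman, 1979.
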